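# Tight Regret Exponents for Recalculating Facilities on an Opening Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner serves $T$ i.i.d. clients from a finite set of sites, with costs in $[0,1]$ and $T$ known. It may open at most $m$ facilities in total, and it competes with the best $k$ facilities for the distribution. For every fixed $m\ge k$ we determine the minimax expected regret up to logarithmic factors in $T$ and the number of sites. Let $n=\lfloor m/k\rfloor$. If only $k$ facilities may be open at a time, the exponent $1/(2-2^{-n})$ given by the recalculation schedule of Austhof and Reyzin is optimal. If even one more may be open, the optimal exponent is $1/(n+1)$ when $k$ does not divide $m$, and $(n+1)/(n(n+2))$ when it does. The lower bounds cover randomized, data-dependent schedules, and they hold for $k$-median and $k$-means in metric spaces of size quasi-polynomial in $T$.

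**Keywords:** Recalculation schedules · Facility location · Regret lower bounds

## 1 Introduction

As demand accumulates, one learns better places to put facilities, but acting on this knowledge is expensive. Austhof and Reyzin [1] ask how such recalculations should be timed. They assume a black box whose solution after $t$ samples has per-round regret $O(t^{-\varepsilon})$, where $0\le\varepsilon<1$. Their Theorem 1 gives a schedule of $n$ recalculations with cumulative regret

$$O\left(nT^{(1-\varepsilon)/(1-\varepsilon^{n+1})}\right).\tag{1}$$

Their examples of the expense include opening new facilities and moving old ones. We determine how far (1) can be improved in these two examples, and we find that the answers differ.

An **instance** consists of a finite set of clients, a set of $N$ sites, and known costs $\ell(x,c)\in[0,1]$. A set $C$ of sites serves client $x$ at cost $\ell(x,C)=\min_{c\in C}\ell(x,c)$, with $\ell(x,\emptyset)=1$. Clients $x_1,\dots,x_T$ are drawn independently from an unknown distribution $D$, and $T\ge2$ is known. In round $t$ the learner chooses the set $C_t$ of open sites, using $x_1,\dots,x_{t-1}$ and its own randomness. We do not restrict its computation. It has **budget** $m$ if on every run

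$$\sum_{t=1}^T|C_t\setminus C_{t-1}|\le m,\qquad C_0=\emptyset.$$

Let $L(C)=\mathbb E_{x\sim D}\,\ell(x,C)$, let $C^*$ minimize $L$ over sets of at most $k$ sites, and put $e(C)=L(C)-L(C^*)$. Define

$$Y=\sum_{t=1}^Te(C_t),\qquad Y^+=\sum_{t=1}^T\max\{e(C_t),0\}.$$

The **regret** is $\mathbb EY$. Since a set of more than $k$ sites can beat $C^*$, we also consider the **clipped regret** $\mathbb EY^+$, which keeps per-round regret in $[0,1]$ as in [1].

For fixed $m\ge k$ and $n=\lfloor m/k\rfloor$, we prove that the optimal worst-case rate is $T^\rho$, up to logarithmic factors in $N$ and $T$, with $\rho$ as follows.

| Sites open at a time | Budget | Regret | Clipped regret |
|---|---|---|---|
| at most $k$ | $nk\le m<(n+1)k$ | $\frac1{2-2^{-n}}$ | $\frac1{2-2^{-n}}$ |
| at most $k+1$, or unlimited | $nk<m<(n+1)k$ | $\frac1{n+1}$ | $\frac1{n+1}$ |
| at most $k+1$, or unlimited | $m=nk$ | $\frac{n+1}{n(n+2)}$ | $\frac2{2n+1}$ |

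The first row describes $k$ facilities that can only be moved, and its exponent is that of (1) at $\varepsilon=1/2$. For $k=1$ and $m=1,2,3,4$ it reads $2/3,\ 4/7,\ 8/15,\ 16/31$. Allowing a second open facility changes the regret exponents to $2/3,\ 3/8,\ 4/15,\ 5/24$.

The exponents in the first row are familiar from batched bandits [5,10], and our proof for that row adapts the multiscale argument used there. Simchi-Levi and Xu [11] found exponents that change in steps with a switching budget, also for bandits. Work that counts facility openings or center changes has mostly sought multiplicative guarantees [6,8,9]. Cohen-Addad et al. [4] obtain additive regret $\tilde O(\sqrt T)$ for online $k$-means when centers may change freely.

The closest precedent for the other two rows is due to Bhaskara et al. [2]. They show that paying the smaller loss of two chosen experts gives regret logarithmic in the number of experts and independent of $T$, with no limit on switching. The idea that holding more options than the benchmark gives fast rates comes from there. Applying their result to $k$-sets costs $2k$ openings per recalculation, and on a geometric schedule gives the exponent $1/(\lfloor m/2k\rfloor+1)$. For every $m>k$, the last two rows improve on both this and (1), and we show that no further polynomial improvement is possible.

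We use the inequalities of Hoeffding, Bernstein and Pinsker in their standard forms [3].

## 2 Warm up

We start with facilities that can only be moved. All our lower bounds use **covering instances**, in which $\ell(x,c)=0$ if $c$ covers $x$ and $\ell(x,c)=1$ otherwise. Lemma 5 converts these to metric spaces.

**Proposition 1.** *Fix $m\ge k$, let $n=\lfloor m/k\rfloor$, and let $M=T^{1/(2-2^{-n})}$. Among learners with budget $m$ and at most $k$ open sites, regret $O(M\sqrt{\ln(N+1)})$ is achievable on every instance. On a covering instance that depends only on $k$ and $m$, every such learner has regret $\Omega(M)$ for some $D$.*

*Proof.* By Hoeffding's inequality and a union bound, the empirically best set of at most $k$ sites has expected per-round regret $O(\sqrt{k\ln(N+1)/t})$ after $t$ samples. The upper bound follows from (1).

For the lower bound, let $q=8mn$ and $w=1/(4kn)$. Put $t_0=0$ and, for $1\le i\le n+1$,

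$$t_i=\left\lfloor M^{2-2^{1-i}}\right\rfloor,\qquad \beta_i=\frac1{8n\sqrt{qt_i}}.$$

Thus $t_{n+1}=T$. A site is a pair $(b,u)$ with block $b\in[k]$ and $u\in[q]^n$. It covers the client $(b,0)$ and the clients $(b,i,u_i)$ for $i\in[n]$.

Draw $\theta\in[q]^n$ uniformly. A random client has a uniform block $b$. It has level $i$ with probability $w$ for each $i\in[n]$, and otherwise it is $(b,0)$. A client of level $i$ is $(b,i,y)$, where $y$ is set to $\theta_i$ with probability $\beta_i$ and is drawn uniformly otherwise.

The set $C^\circ=\{(b,\theta):b\in[k]\}$ costs at most $1/(4k)$, while a set missing a block costs at least $3/(4k)$. A set with one site per block costs $L(C^\circ)$, plus $w\beta_i/k$ for each of its sites and each $i$ with $u_i\ne\theta_i$. Hence $C^\circ$ is optimal.

Fix $i\in[n]$. If the symbols at level $i$ were all uniform, the probability of opening a site with $u_i=\theta_i$ by round $t_i$ would be at most $m/q=1/(8n)$. The KL divergence of the true law of $t_i$ clients from this modified law is at most $t_iq\beta_i^2=1/(64n^2)$. By Pinsker's inequality the true probability is at most $1/(4n)$. So with probability at least $3/4$, such an opening occurs for no $i$.

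Let phase $i$ consist of rounds $t_i+1,\dots,t_{i+1}$, for $0\le i\le n$. Since $m<(n+1)k$, some block gets no opening in some phase $i$. If $i=0$, the phase contributes at least $t_1/(2k)$ to $Y$. Otherwise, on the event above, it contributes at least $(t_{i+1}-t_i)w\beta_i/k$. Both quantities are $\Omega(M)$, and no round contributes a negative amount. □

From now on, more than $k$ sites may be open.

## 3 Geometric Recalculations

Our schedules keep at most $k+1$ sites open. Their analysis depends on the value of one additional site,

$$g=-\min_{|C|\le k+1}e(C)\in[0,1].$$

When $g$ is large, the learner can beat $C^*$ permanently and stop recalculating. When $g$ is small, good solutions have nearly the same costs, which makes them easy to compare.

Let $L_t$ be the average cost on the first $t$ clients. Let $A_t$ and $A_t^+$ minimize $L_t$ over sets of size at most $k$ and $k+1$, respectively. Put

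$$\lambda=\ln\left(2T^2(N+1)^{k+1}\right),\qquad\Lambda=\lceil96k\lambda\rceil=O(k^2\ln(NT)).$$

We say that the **test passes** at $t$ if $L_t(A_t)-L_t(A_t^+)\ge8\Lambda/t$. The next lemma uses the standard method of bounding variance by excess cost, as in [7].

**Lemma 1.** *With probability at least $1-1/T$, the following hold for all $t\le T$, where $\delta=\Lambda/t$.*

- *(a) $e(A_t)\le\sqrt{g\delta}+\delta$.*
- *(b) If the test passes at $t$, then $e(A_t^+)\le-g/2$.*
- *(c) If the test fails at $t$, then $g<13\delta$ and $e(A_t)\le3\delta$.*

*Proof.* Let $|C|\le k+1$ and $v(x)=\ell(x,C)-\ell(x,C^*)$. We have

$$(-v(x))_+\le\sum_{c\in C}\big(\ell(x,C^*)-\ell(x,c)\big)_+,$$

and the term for $c$ has expectation $-e(C^*\cup\{c\})\le g$. Since $|v|=v+2(-v)_+$ and $e(C)+2g\ge g$,

$$\mathbb Ev^2\le\mathbb E|v|\le e(C)+2(k+1)g\le3k\,(e(C)+2g).$$

Write $e_t(C)=L_t(C)-L_t(C^*)$. Bernstein's inequality bounds $|e_t(C)-e(C)|$ by $\sqrt{2\lambda\,\mathbb Ev^2/t}+4\lambda/(3t)$, except with probability $2e^{-\lambda}$. So with probability at least $1-1/T$, for all such $C$ and all $t\le T$,

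$$|e_t(C)-e(C)|\le\frac14\sqrt{(e(C)+2g)\delta}+\frac\delta4\le\frac{e(C)+2g}{16}+\delta.\tag{2}$$

We have $e_t(A_t)\le0\le e(A_t)$. The first inequality in (2) therefore gives $e(A_t)\le e(A_t)/8+\sqrt{g\delta}/2+3\delta/8$, which proves (a).

Applying the second inequality to $A_t$, to $A_t^+$, and to a set with $e(C)=-g$ gives

$$-\frac g8-\delta\le e_t(A_t)\le0,\qquad-\frac{17g}{16}-\delta\le e_t(A_t^+)\le-\frac{15g}{16}+\delta,$$

and then

$$e(A_t)\le\frac{2g+16\delta}{15},\qquad e(A_t^+)\le\frac{-13g+32\delta}{15}.\tag{3}$$

The test statistic lies between $13g/16-2\delta$ and $17g/16+\delta$. A pass thus implies $g\ge6\delta$, and a failure implies $g<13\delta$. Substituting in (3) proves (b) and (c). □

For integers $n,r\ge1$, let $t_i=\Lambda r^i$. The **geometric schedule with ratio $r$** starts with nothing open and runs the test after each of the rounds $t_1,\dots,t_n$ that precede $T$. On a failure it switches to $A_{t_i}$. On a pass it switches to $A_{t_i}^+$ and never changes again.

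**Proposition 2.** *For every $n\ge1$, some learner with budget $nk+1$ has clipped regret at most $3(n+1)\Lambda\lceil T^{1/(n+1)}\rceil+1$ for every $D$.*

*Proof.* Use the geometric schedule with $r=\lceil T^{1/(n+1)}\rceil$, so that $t_{n+1}\ge T$. It makes at most $nk+1$ openings.

Assume the event of Lemma 1. The first $t_1$ rounds contribute at most $\Lambda r$ to $Y^+$. After a failure at $t_i$, the rounds up to $t_{i+1}$ contribute at most $3r^{-i}t_{i+1}=3\Lambda r$. Rounds after a pass contribute nothing. The complement of the event adds at most $1$ to the expectation. □

With budget $nk$, the last recalculation cannot afford the additional site. The learner can partly offset this loss. With small probability it runs a slower schedule, which may pass the test while an opening is still available and then earns negative regret.

**Proposition 3.** *For every $n\ge1$, some learner with budget $nk$ has clipped regret $O(n\Lambda T^{2/(2n+1)})$ for every $D$. Some learner with budget $nk$ has regret $O(n\Lambda T^{(n+1)/(n(n+2))})$ for every $D$.*

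*Proof.* Modify the geometric schedule so that at $t_n$, if it has not stopped, it switches to $A_{t_n}$ without testing. It then makes at most $nk$ openings. We work on the event of Lemma 1, which does not depend on $r$, and whose complement adds at most $1$.

As above, the rounds up to $t_n$ contribute at most $3n\Lambda r$ to $Y^+$. Lemma 1 bounds the later rounds, giving

$$Y\le Y^+\le3n\Lambda r+T\sqrt{g/r^n}+T/r^n.\tag{4}$$

Suppose that $gr^{n-1}\ge13$. Let $i$ be the least nonnegative integer with $gr^i\ge13$. Then $1\le i\le n-1$ and $gt_i\le13\Lambda r$. If $t_i<T$, Lemma 1(c) shows that the schedule stops by $t_i$. In either case the rounds after $t_i$ contribute at most $-g(T-t_i)/2$ to $Y$ and nothing to $Y^+$. Hence

$$gr^{n-1}\ge13\quad\Longrightarrow\quad Y^+\le3n\Lambda r\ \text{ and }\ Y\le10n\Lambda r-gT/2.\tag{5}$$

For clipped regret, take $r=\lceil T^{2/(2n+1)}\rceil$. Either (5) applies, or the last two terms of (4) sum to at most $5T/r^{n-1/2}\le5r$.

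For regret, put $M=T^{(n+1)/(n(n+2))}$ and $K=T^{1/n}$. Then

$$M\le K,\qquad M^{n+1}\ge T,\qquad M^{n+2}K^{n-1}=T^2.$$

Choose $r=\lceil K\rceil$ with probability $M/K$, and $r=\lceil M\rceil$ otherwise. Thus $r\ge M$ and $\mathbb Er\le4M$. Write $g=\xi K^{1-n}$, so that $gT=\xi K$ and $T\sqrt{g/M^n}=\sqrt\xi\,M$. If $\xi\ge13$, then (5) applies to $r=\lceil K\rceil$. Averaging (4) and (5) over $r$ gives

$$\mathbb E_rY\le40n\Lambda M+M+\sqrt\xi\,M-\frac{\xi M}2\,\mathbf 1[\xi\ge13]\le(40n\Lambda+5)M.\qquad\square$$

## 4 Constant Number of Openings

We now match these bounds, even for learners that never close a site. One covering instance handles all the cases. For a parameter $B\ge2$, let

$$s=\lceil\log_BT\rceil+1,\qquad a=\frac1{4ksB^2}.$$

There are $k$ blocks. Each block has $s$ **ordinary items** at each of the levels $0,\dots,s$. An item at level $i$ has weight $B^{-i}/Z$, where $Z\in[ks,2ks]$ makes the weights sum to $1$. Block 1 also has one **rare item** $\star$. Let $J=ks(s+1)+1$ be the number of items, and let $q=2mTJ$.

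A site specifies a block, a symbol in $[q]$ for each item of that block, and a sign. There are two kinds of clients.

- An ordinary client $(j,y)$ is covered by the sites that assign symbol $y$ to the ordinary item $j$.
- A rare client $(\star,y,z)$ is covered by the sites that assign symbol $y$ to $\star$ and have sign $z$.

The number of sites satisfies

$$N\le2kq^{s(s+1)+1}.\tag{6}$$

Draw a hidden symbol $\theta_j$ for every item and a hidden sign $\zeta$, uniformly and independently. For $0\le p\le1/2$ and $0\le\beta\le1/4$, define $D_{p,\beta}$ as follows. With probability $1-p$, draw an ordinary item $j$ by weight and output $(j,\theta_j)$. With probability $p$, output $(\star,\theta_\star,z)$, where $z=\zeta$ with probability $(1+\beta)/2$. We write $D_0$ when $p=0$.

Probabilities below include the hidden variables, so a lower bound on an expectation holds for some fixed value of them. Taking one correct site from each block shows that

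$$L(C^*)\le p(1-\beta)/2.\tag{7}$$

Call a run **typical** if the following hold for all $t\le T$.

1. No site opened in round $t$ has the correct symbol for an item that has not appeared before round $t$.
2. Every block has an ordinary item of probability at least $a/t$ that has not appeared before round $t$.

**Lemma 2.** *For every learner with budget $m$, a run under $D_{p,\beta}$ is typical with probability at least $1-1/T$.*

*Proof.* Fix an item $j$. Condition on the learner's randomness, the sequence of items and signs, and all hidden symbols except $\theta_j$. This determines the sites opened before the learner has observed $j$. They match at most $m$ values of $\theta_j$. So condition 1 fails with probability at most $Jm/q=1/(2T)$.

Fix a block and a level $i\in[s]$. The probability that all $s$ of its items appear within the first $B^{i-1}$ rounds is at most

$$\left(B^{i-1}\cdot B^{-i}/Z\right)^s=(BZ)^{-s}\le\frac1{2Tks}.$$

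With probability at least $1-1/(2T)$, this happens for no block and no such level. Given $t$, take $i=\lceil\log_Bt\rceil+1$. Then $t\le B^{i-1}$, so every block has an unseen item at level $i$. Since $B^i\le B^2t$, that item has probability $(1-p)B^{-i}/Z\ge a/t$. □

Let $U_t$ be the total probability of the ordinary clients that $C_t$ leaves uncovered.

**Lemma 3.** *The following hold on a typical run, for $1\le t\le T$.*

- *(a) If, in some block, every site open in round $u$ was opened by round $t$, then $U_u\ge a/t$.*
- *(b) If some block gets at most $h$ openings before round $t$, then $\sum_{u<t}U_u\ge a(t^{1/(h+1)}-1)$.*

*Proof.* For (a), condition 2 supplies an item, and condition 1 shows that it is uncovered.

For (b), let $u_1\le\dots\le u_{h'}$ be the rounds of these openings, where $h'\le h$. Put $u_0=1$ and $u_{h'+1}=t$. By (a), the rounds in $[u_i,u_{i+1})$ contribute at least $a(u_{i+1}/u_i-1)$. The $h'+1$ ratios have product $t$, so one of them is at least $t^{1/(h+1)}$. □

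**Proposition 4.** *Let $n=\lfloor m/k\rfloor$. Under $D_0$, every learner with budget $m$ has regret at least $\frac a2(T^{1/(n+1)}-1)$.*

*Proof.* By (7), $e(C_t)=U_t\ge0$. Some block gets at most $n$ openings, so Lemmas 2 and 3(b) apply with $t=T$. □

For $m=nk$, no single distribution is enough for our argument. Under $D_{p,\beta}$ a learner can save an opening, cover both signs of the rare item, and obtain negative regret. We show that a learner that does this often must have large regret under $D_0$.

**Lemma 4.** *Let $m=nk$, and let $2\le M\le K\le T^{1/n}$ satisfy $M^{n+2}K^{n-1}=T^2$. Put*

$$p=aK^{1-n},\qquad\beta=\frac{MK^{n-1}}{4T}.$$

*Suppose a learner with budget $m$ has regret $R_0$ under $D_0$. Its run under $D_{p,\beta}$ can be realized on a probability space with events $G$ and $H$ such that*

$$\Pr[H]\ge\frac14,\qquad\Pr[G^c]\le\frac2T+\frac{1+R_0/a}K,$$

*and such that $Y\ge0$ on $G$, $Y\ge aM/4$ on $G\cap H$, and $Y\ge-pT/2$ always.*

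*Proof.* We have $p\le1/2$, $\beta\le1/4$ and $p\beta T=aM/4$. The bound $Y\ge-pT/2$ follows from (7).

Couple two runs with the same hidden variables and the same learner randomness. Run 0 receives clients from $D_0$. Run 1 receives the same clients, except that each is independently replaced by a rare client with probability $p$. Let $\sigma$ be the first round with a replacement, or $\infty$ if there is none. The runs choose the same sets through round $\sigma$.

Let $\tau$ be the first round by which every block has had at least $n-1$ openings in run 0, or $T$ if there is no such round. Define

$$G=\{\text{run 1 is typical}\}\cap\{\tau\le\min(\sigma,K^{n-1})\}.$$

*The probability of $G$.* If $n=1$, then $\tau=1$ and Lemma 2 suffices. Let $n\ge2$. Some block has at most $n-2$ openings before round $\tau$ in run 0. If that run is typical, Lemma 3(b) gives

$$\tau^{1/(n-1)}\le1+Y_0/a,$$

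where $Y_0\ge0$ is its value of $Y$. The variable $\sigma$ is independent of run 0, and $\Pr[\sigma<t]\le pt\le t/K^{n-1}$. Therefore

$$\Pr\left[\tau>\min(\sigma,K^{n-1})\ \middle|\ \text{run 0}\right]\le\min\left\{1,\frac\tau{K^{n-1}}\right\}\le\frac{\tau^{1/(n-1)}}K.$$

Taking expectations and applying Lemma 2 to both runs bounds $\Pr[G^c]$ as claimed.

*The event $H$.* Let $t^*=\lceil M^n\rceil\le T$. Let $\hat\zeta$ be the sign of the $n$th site opened in block 1 in run 1, if that opening occurs before round $t^*$. Otherwise let $\hat\zeta=+$. Simultaneous openings are ordered by a fixed rule. Put $H=\{\hat\zeta\ne\zeta\}$.

The estimate $\hat\zeta$ uses fewer than $M^n$ clients. Given the hidden symbols, the KL divergence between their laws under the two values of $\zeta$ is at most

$$M^np\beta\ln\frac{1+\beta}{1-\beta}\le3M^np\beta^2=\frac{3a}{16}\le\frac12.$$

By Pinsker's inequality the total variation distance is at most $1/2$, so $\Pr[H]\ge1/4$.

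*The regret on $G$.* We now consider only run 1. Let $V_t$ be the total probability of the rare clients that $C_t$ leaves uncovered, minus $p(1-\beta)/2$. By (7),

$$e(C_t)\ge U_t+V_t,\qquad V_t\ge-p/2.$$

On $G$ we have $\tau\le K^{n-1}<T$ and $\tau\le\sigma$. So every block has had $n-1$ openings by round $\tau$, and none of these sites has the correct symbol for $\star$.

Suppose block 1 gets more than $n$ openings in total. Since $m=nk$, another block gets exactly $n-1$, all by round $\tau$. Lemma 3(a) gives $U_t\ge a/\tau\ge p$ in every round. Hence $Y\ge pT/2\ge aM/4$.

Suppose instead that block 1 gets at most $n$ openings. Only its $n$th site can have the correct symbol for $\star$, and that site covers only one sign. Thus $V_t\ge0$ in every round, and $Y\ge0$. There are two subcases.

- If block 1 has no $n$th opening before round $t^*$, Lemma 3(b) gives $Y\ge a(M-1)\ge aM/4$.
- Otherwise, on $H$, the client $(\star,\theta_\star,\zeta)$ is never covered. Then $V_t\ge p\beta$ in every round, and $Y\ge aM/4$. □

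**Proposition 5.** *Fix $m=nk$ and let $T$ be large. On the instance above, every learner with budget $m$ has regret $\Omega(aT^{(n+1)/(n(n+2))})$ for some distribution, and clipped regret $\Omega(aT^{2/(2n+1)})$ for some distribution.*

*Proof.* For regret, apply Lemma 4 with $M=T^{(n+1)/(n(n+2))}$ and $K=T^{1/n}$. Then $pT=aK$, and the three bounds on $Y$ imply

$$Y\ge\frac{aM}4\,\mathbf 1_H-aK\,\mathbf 1_{G^c}.$$

The regret $R_1$ under $D_{p,\beta}$ therefore satisfies $R_1\ge aM/16-3a-R_0$. So one of $R_0$ and $R_1$ is at least $a(M/32-3/2)$.

For clipped regret, take $M=K=T^{2/(2n+1)}$. If $R_0\ge aM/10$, we are done. Otherwise $\Pr[G^c]\le1/8$ for large $T$, so $\Pr[G\cap H]\ge1/8$. Since $Y^+\ge\max\{Y,0\}$, we get $\mathbb EY^+\ge aM/32$. □

It remains to pass from covering instances to clustering.

**Lemma 5.** *Suppose every learner with budget $m$ has worst-case regret at least $R\ge0$ on a covering instance with $N$ sites and $Q$ clients. Then the lower bound $R/2-1$ holds for $k$-median and $k$-means in a metric space with $N+mTQ$ points and diameter at most $1$, where any point may be opened. The same is true for clipped regret and for learners with at most $k$ open sites.*

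*Proof.* The points are the sites and $mT$ copies of each client. A site is at distance $1/2$ from every copy of a client it covers. All other distinct points are at distance $1$, so the triangle inequality holds. Each arriving client is replaced by a uniformly random copy.

Let the cost be distance to the power $\alpha\in\{1,2\}$. A set $C$ of original sites has expected cost $2^{-\alpha}+(1-2^{-\alpha})L(C)$. A center at a copy serves only that copy at cost below $1$, and each copy has probability at most $1/(mT)$. Deleting all such centers therefore raises the expected cost of a round by at most $1/T$.

Simulating a learner in the metric space and deleting these centers gives a learner for the covering instance, with sets $C_t$. The per-round regret in the metric space is at least $(1-2^{-\alpha})e(C_t)-1/T$. Summing, with or without positive parts, proves the claim. □

**Theorem 1.** *Fix $m\ge k\ge1$, let $n=\lfloor m/k\rfloor$, and put*

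$$\rho=\begin{cases}\dfrac1{n+1}&\text{if }m>nk,\\[2ex]\dfrac{n+1}{n(n+2)}&\text{if }m=nk.\end{cases}$$

- *(a) On every instance with $N$ sites, some learner with budget $m$ and at most $k+1$ open sites has regret $O(T^\rho\ln(NT))$ for every $D$.*
- *(b) For all large $T$, there is a metric space with $\exp(O(\ln^3T))$ points in which every learner with budget $m$ has regret $\Omega(T^\rho/\ln T)$ for some $D$. This holds for both $k$-median and $k$-means, however many sites the learner keeps open.*
- *(c) For every fixed $\eta\in(0,1)$, the statement in (b) holds with $T^{O(1)}$ points and lower bound $\Omega(T^{\rho-\eta})$.*

*The same statements hold for clipped regret, with $\rho$ replaced by $2/(2n+1)$ when $m=nk$. Implied constants may depend on $k$, $m$ and $\eta$.*

*Proof.* Part (a) follows from Propositions 2 and 3. The lower bounds follow from Propositions 4 and 5 and Lemma 5. For (b), take $B=2$. Then $a=\Omega(1/\ln T)$, and (6) gives $\ln N=O(\ln^3T)$. For (c), take $B=T^{\eta/2}$. Then $s\le2/\eta+2$, so $a=\Omega(T^{-\eta})$ and $N=T^{O(1)}$. In both cases there are at most $(J+1)q$ clients, which is polynomial in $T$. □

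Together with Proposition 1, this establishes every entry of the table.

## 5 Budgets That Increase with T

The constants in Propositions 2 and 4 are explicit, so these results also apply to growing budgets.

**Corollary 1.** *Fix $k$ and let $k\le m(T)\le T$. With no limit on the number of open sites, regret $(\ln T)^{O(1)}$ is achievable on all instances with $\ln N\le\ln^4T$ if and only if $m(T)=\Omega(\ln T/\ln\ln T)$. In that case $k+1$ open sites suffice.*

*Proof.* Suppose $m\ge c\ln T/\ln\ln T$ for a constant $c>0$. For large $T$, apply Proposition 2 with $n=\min\{\lfloor(m-1)/k\rfloor,\lceil\ln T\rceil\}$. Then $T^{1/(n+1)}\le\max\{e,(\ln T)^{k/c}\}$, and $n$ and $\Lambda$ are also polylogarithmic.

Conversely, take $B=2$ in Proposition 4. Since $m\le T$, we still have $\ln N=O(\ln^3T)$. Polylogarithmic regret then forces $T^{1/(\lfloor m/k\rfloor+1)}\le(\ln T)^{O(1)}$, which gives $m=\Omega(\ln T/\ln\ln T)$. □

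Our lower bounds use a budget that holds on every run, and they use general metric spaces. They do not cover budgets that hold only in expectation, or Euclidean spaces of fixed dimension. The logarithmic gap between parts (a) and (b) of Theorem 1 also remains.

## References

1. Austhof, B., Reyzin, L.: A model for optimizing recalculation schedules to minimize regret. In: IWCIA 2024/ISAIM 2024. LNCS, vol. 14494, pp. 1–9. Springer (2024)
2. Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., Munagala, K.: Online learning and bandits with queried hints. In: ITCS (2023). arXiv:2211.02703
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
4. Cohen-Addad, V., Guedj, B., Kanade, V., Rom, G.: Online k-means clustering. In: AISTATS (2021). arXiv:1909.06861
5. Gao, Z., Han, Y., Ren, Z., Zhou, Z.: Batched multi-armed bandits problem. In: NeurIPS (2019)
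6. Lattanzi, S., Vassilvitskii, S.: Consistent k-clustering. In: ICML (2017)
7. Massart, P., Nédélec, É.: Risk bounds for statistical learning. Ann. Stat. **34**(5), 2326–2366 (2006)
8. Meyerson, A.: Online facility location. In: FOCS, pp. 426–431 (2001)
9. Moshkovitz, M.: Unexpected effects of online no-substitution k-means clustering. In: ALT. PMLR, vol. 132, pp. 892–930 (2021)
10. Perchet, V., Rigollet, P., Chassang, S., Snowberg, E.: Batched bandit problems. Ann. Stat. **44**(2), 660–681 (2016)
11. Simchi-Levi, D., Xu, Y.: Phase transitions in bandits with switching constraints. arXiv:1905.10825 (2019)
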